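# How Degenerate Are Random Security Games? Tight Bounds for Arbitrary Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Security-game solvers are often tested on instances with random target values. Krever, Černý, Blanchard and Kroer argue that such instances are degenerate, and bound the defender's loss when the schedules partition the targets. We determine how far this degeneracy extends in their model, which has a single attack, zero payoffs on covered targets, and independent uniform target values.

For every schedule structure, the best commitment with support at most $m$ is within $1/(m+2)$ of the strong Stackelberg value in expectation, and this constant is exact. For explicitly listed schedules, expected error $\varepsilon$ is attainable in time $2^{1/\varepsilon}$ times a polynomial. Exponential dependence on $1/\varepsilon$ is necessary when schedules are accessed through feasibility queries. Among structures that distinguish all $T$ targets, the largest expected loss is $(1+o(1))/\ln T$.

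We also find the order of the loss for every partition with at least twice as many schedules as resources. Finally, on a square grid with one patrol whose length is a large fixed multiple of the side, the expected loss is $\Theta(T^{-2/3})$, yet with high probability every exact equilibrium mixes $\Omega(T^{2/3})$ routes.

## 1 Introduction

Stackelberg security games are a standard model for allocating patrols. An instance consists of a structure, which says which targets can be protected together, and a set of target values. For worst-case values, equilibrium computation is NP-hard [3], and is exactly as hard as combinatorial optimization over the structure [4]. Real values are rarely public, so experiments often replace them with random ones.

Krever et al. [1] question this practice in their work on the GUARD benchmark. In uniform random $n\times n$ games, they show that $O(\log n)$ actions attain the optimal expected loss up to a constant factor. For random security games, they prove an expected loss of
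$$O\Big(\sqrt{\alpha/(RT)}+1/k\Big)\tag{1}$$
when $R$ resources choose among $k$ schedules that partition $T$ targets, with size ratio $\alpha$. They also observe very small supports on real maps with random values. Patrols on a map overlap, however, so neither theorem applies there. To our knowledge, (1) is the only earlier guarantee for this random model.

We remove the partition assumption and prove matching lower bounds. Section 3 treats three meanings of degeneracy: small support, easy computation, and small loss. The first two hold in an additive sense, and need only the defender's values to be random. The third holds at a logarithmic rate that cannot be improved. Earlier work on sparsity bounds the support of exact equilibria [7], computes optimal sparse commitments [8], or samples strategies of support $O(\varepsilon^{-2}\log T)$ that preserve best responses only approximately [5, 6]. Our support bound does not depend on $T$, and the attacker responds exactly.

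In Section 4 we turn to two structures from [1]. For partitions, we replace (1) by a two-sided estimate. For grid maps, we find the full tradeoff between support and loss, which shows that logarithmic sparsity does not carry over from matrix games.

## 2 Security Games and Random Models

**Security games.** A *structure* is a nonempty family $\mathcal P\subseteq 2^{[T]}$ of sets that the defender can cover. In *schedule form*, each of $R$ resources takes a schedule from its list or stays idle, and $\mathcal P$ consists of the resulting unions. A strategy $x$ is a distribution on $\mathcal P$. The *exposure* $q_t(x)$ is the probability that target $t$ is uncovered.

One target is attacked. If it is covered, both players receive zero. Otherwise the attacker gains $a_t\in[0,1]$ and the defender loses $d_t\in[0,1]$.

**Strong Stackelberg equilibrium (SSE).** Write $U_t(x)=a_tq_t(x)$ and $v(x)=\max_t U_t(x)$, and let $\mathrm{BR}(x)$ be the set of maximizers. The defender's *loss* is
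$$\ell(x)=\min_{t\in \mathrm{BR}(x)}d_tq_t(x).$$
An SSE strategy attains the minimum loss $\ell^*$, which is $-V(x^*)$ in the notation of [1]. Let $\ell_m^*$ be the minimum over strategies with support at most $m$. The *regret* of $x$ is $\ell(x)-\ell^*$. A target is *attackable* if it is a best response to some strategy.

**Random values.** In the *semi-random model*, $\mathcal P$ and $a$ are arbitrary, and the $d_t$ are then drawn independently and uniformly from $[0,1]$. In the *fully random model* of [1], the $a_t$ are independent uniforms as well. The structure is fixed before any value is drawn, and the defender sees all values before committing. In statements about running time, inputs are rational and uniform values are rounded down to $T$ binary digits.

## 3 Limits of Degeneracy under Arbitrary Schedules

**Support size.** We first determine the exact worst-case cost of sparsity. The proof is in Appendix A.1.

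**Theorem 1.** *For every $m\ge1$, every game in the semi-random model satisfies*
$$\mathbb E[\ell_m^*-\ell^*]\le\frac1{m+2}.$$
*No smaller constant is valid, even in the fully random model with one resource and singleton schedules.*

Thus no map or scheduling constraint can force a large support at a fixed additive accuracy. If many targets are attackable, sparse strategies already reach many of them, and one is likely to be cheap. If few are attackable, an exact SSE is sparse.

**Computation.** The same alternative gives an algorithm. Recent preprints refute the Exponential Time Hypothesis [16] and the Set Cover Conjecture [17, 18], so we prove exponential lower bounds unconditionally, in a query model.

GUARD builds schedules by testing subsets of targets for feasibility. Accordingly, let $\mathcal P$ be closed under subsets, and let a possibly randomized algorithm see all values and ask whether chosen sets belong to $\mathcal P$. It must always return a strategy on $\mathcal P$. Let $Q(\varepsilon)$ be the smallest query budget that guarantees expected regret at most $\varepsilon$ on all such games.

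**Theorem 2.** *Let $0<\varepsilon\le1$.*

*(i) In the semi-random model with explicit schedule lists, a deterministic algorithm attains expected regret at most $\varepsilon$ in time $2^{1/\varepsilon}$ times a polynomial in the input length.*

*(ii) Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm does so in time polynomial in the input length and $1/\varepsilon$, even in the fully random model.*

*(iii) As $\varepsilon\to0$, the semi-random model has*
$$2^{1/\varepsilon-O(1/\sqrt\varepsilon)}\le Q(\varepsilon)\le 2^{1/\varepsilon},$$
*and the fully random model has $Q(\varepsilon)=2^{\Theta(1/\varepsilon)}$.*

The proof is in Appendix A.2. The hard instances in (iii) have $O(\varepsilon^{-2})$ targets, so allowing a further polynomial factor in $T$ would not help.

**Defender loss.** Targets that are always covered together behave like one target, so a bound that vanishes with $T$ needs an assumption. Call $\mathcal P$ *separating* if, for any two targets, some member of $\mathcal P$ contains exactly one of them.

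**Theorem 3.** *In the fully random model, the maximum of $\mathbb E[\ell^*]$ over separating structures on $T$ targets is $(1+o(1))/\ln T$. It is attained asymptotically by one patrol on a tree.*

The proof is in Appendix A.3. The only separating partition consists of singletons, for which (1) gives $O(T^{-1/2})$. With overlapping schedules the loss still vanishes, but no polynomial rate is possible.

**Other payoff distributions.** The authors of [1] anticipate that their conclusions depend little on the distribution. For sparsity and computation, we identify the property that matters.

Keep the fully random attacker. Independently, draw the defender's covered and uncovered utilities $(u_d^c(t),u_d^u(t))$ i.i.d. from a fixed bounded law with $u_d^u\le u_d^c$. Let $\bar c$ and $\bar u$ be their essential suprema, and set $g=\bar c-\bar u$. Regret now means the shortfall from the SSE utility.

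**Theorem 4.** *(i) The supremum, over all $T$ and $\mathcal P$, of the expected regret of the best strategy with support at most $m$ tends to $g$ as $m\to\infty$.*

*(ii) Suppose the law has finitely many atoms, with rational values and probabilities, and schedules are listed explicitly. If $g=0$, every fixed expected regret $\varepsilon>0$ is attainable in polynomial time. If $g>0$, no fixed $\varepsilon<g/e$ is attainable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.*

The proof is in Appendix A.4. The model of [1] has $g=0$, since a successful attack on a nearly worthless target is almost as good for the defender as any failed attack. Both additive forms of degeneracy depend on this feature.

## 4 Partitions and Grid Maps

**Partitions.** Suppose $R$ identical resources choose among schedules $S_1,\dots,S_k$ that partition $[T]$, and let $\alpha=\max_i|S_i|/\min_i|S_i|$.

**Theorem 5.** *Let $1\le R\le k/2$, and let $L\in(R,k]$ be the unique solution of $L=\sum_i\min\{1,R|S_i|/L\}$. In the fully random model, $\mathbb E[\ell^*]=\Theta(1/L)$, with universal constants. In particular,*
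$$\mathbb E[\ell^*]=O\left(\frac1k+\frac1{\sqrt{RT}}+\Big(\frac{\alpha}{kRT}\Big)^{1/3}\right).$$

The proof is in Appendix A.5. The cube root is a weighted geometric mean of the two terms of (1), so this bound is never worse, up to constants. For equal sizes, (1) is tight. For one resource, $j^2$ singletons and $j$ schedules of size $j^2$, we have $L=(1+\sqrt5)j/2$. The loss is then $\Theta(T^{-1/3})$, which matches the cube root, while (1) gives only $O(T^{-1/6})$.

**Grid maps.** GUARD's green security games are played on grids. Consider an $n\times n$ grid with a base in one corner and a target in each of the other $T=n^2-1$ cells. One resource follows a closed walk of length at most $Cn$ from the base, covering the cells it visits.

**Theorem 6.** *Fix $C\ge16$ and let $n\to\infty$ in the fully random model. Then (i) uniformly in $m\ge1$,*
$$\mathbb E[\ell_m^*]=\Theta\big(m^{-2}+T^{-2/3}\big),$$
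*and (ii) with probability $1-o(1)$, the smallest support of an SSE is $\Theta(T^{2/3})$. The constants depend only on $C$.*

The proof is in Appendix A.6. Matching the optimal expected loss within a constant factor requires $\Theta(T^{1/3})$ routes, and exact optimality requires the square of that number. This does not contradict the experiments of [1], which use small games, random covered payoffs and travel costs.

## 5 Conclusion

We have found the limits of three kinds of degeneracy in the random security model of [1]. Random defender values make games sparse and tractable at any fixed additive accuracy. The loss can nevertheless vanish very slowly, and exact equilibria on maps can have polynomial support. Benchmarks should therefore distinguish additive, relative and exact accuracy.

**Limitations.** All results assume a single attack and favorable tie-breaking. The exponential lower bounds concern queries. For explicit lists, Theorem 2 excludes only polynomial dependence on $1/\varepsilon$, assuming $\mathrm{NP}\ne\mathrm{RP}$. We determine the base of the exponential in the semi-random model but not in the fully random one.

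## A Proofs

We use two elementary tools throughout. The upper bound in the first is the idea behind (1) in [1].

**Lemma 1.** *Fix $\mathcal P$, $a$, and a nonempty set $X$ of strategies that does not depend on $d$. Suppose exactly $N$ targets are best responses to members of $X$, and $v(x)\ge v_0$ on $X$. Then*
$$\frac{v_0}{N+1}\le \mathbb E_d\Big[\inf_{x\in X}\ell(x)\Big]\le\frac1{N+1}.$$

*Proof.* A best response has exposure in $[v_0,1]$, because $a_t\le1$. The minimum of $N$ independent uniforms has mean $1/(N+1)$. ∎

Second, if $Y$ is a sum of independent Bernoulli variables and $\mathbb E[Y]=\mu>0$, then
$$\mathbb E\frac1{Y+1}=\int_0^1\mathbb E[s^Y]\,ds\le\int_0^1e^{-\mu(1-s)}\,ds\le\frac1\mu.\tag{2}$$

Continuous random values are almost surely positive and distinct, and we assume so. We write $a_{(j)}$ for the $j$-th largest attacker value.

### A.1 Proof of Theorem 1

The next lemma combines Clarkson's method for finding irredundant constraints [10] with the multiple-LP method [2]. A related restriction to inducible targets appears in [9].

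**Lemma 2.** *For every $\mathcal P$, $a$ and $m\ge1$, one of the following holds.*

*(a) There are $m+1$ targets, each a best response to some strategy with support at most $m$.*

*(b) A set $J$ of at most $m$ targets contains every attackable target.*

*Moreover, whenever a set $J$ contains every attackable target, some SSE has support at most $|J|$.*

*Proof.* Let $J$ initially consist of one best response to any pure strategy. While $|J|\le m$, solve
$$\max_x\ \min_{s\in J}\ \big(U_t(x)-U_s(x)\big)\tag{3}$$
for every $t\notin J$. This is a zero-sum game in which the opponent has $|J|$ actions, so it has an optimal $x$ with support at most $|J|$.

If the value is nonnegative for some $t$, then a target maximizing $U_s(x)$ over $s\notin J$ is a best response to $x$. Add it to $J$ and record $x$ as its witness. If every value is negative, no target outside $J$ is attackable, and (b) holds. If $J$ reaches size $m+1$, then (a) holds.

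Now let $J$ contain every attackable target. A target $t\in J$ is a best response exactly when $U_t\ge U_s$ for all $s\in J\setminus\{t\}$. An SSE is therefore the best solution among the programs
$$\min\{q_t(x): U_t(x)\ge U_s(x)\text{ for all }s\in J\setminus\{t\}\},\qquad t\in J.\tag{4}$$
Each adds $|J|-1$ inequalities to a simplex, so its vertices have support at most $|J|$. ∎

**Upper bound.** The alternative in Lemma 2 does not depend on $d$. In case (a), Lemma 1 gives $\mathbb E[\ell_m^*]\le1/(m+2)$. In case (b), $\ell_m^*=\ell^*$.

**Lower bound.** Take one resource and singleton schedules. A strategy with support at most $m$ leaves one of the $m+1$ most valuable targets fully exposed. Hence $v(x)\ge a_{(m+1)}$, and only those targets can be best responses. By Lemma 1,
$$\mathbb E[\ell_m^*]\ge\Big(1-\frac{m+1}{T+1}\Big)\frac1{m+2}.$$
Theorem 5, whose proof is independent of this one, gives $\mathbb E[\ell^*]=O(T^{-1/2})$. Let $T\to\infty$. ∎

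### A.2 Proof of Theorem 2

**The algorithm.** Run the procedure of Lemma 2 with $m=\lfloor1/\varepsilon\rfloor$. In case (a), return the witness of the target with smallest $d_t$. In case (b), solve (4) and return an SSE. The expected regret is at most $1/(m+2)\le\varepsilon$, and rounding $d$ down preserves this bound.

Each program involves a set $J'$ of at most $m+1$ targets, and depends on a pure strategy $P$ only through its *trace* $P\cap J'$. Process the resources one at a time, keeping one assignment for each attainable trace. This lists all traces in time $2^{m+1}$ times a polynomial.

The resulting LP has $O(2^m)$ variables and $O(|J'|)$ constraints. Apply the ellipsoid method to its dual, separating by a scan of the list. This yields a primal optimum after polynomially many scans [15]. There are $O(T^2)$ programs, which proves (i).

**No polynomial dependence on $1/\varepsilon$.** Regard a Set Cover instance with $T$ elements and budget $R$ as a game with $R$ identical resources, and sample the values. For large $T$, all $2T$ values are at least $1/(10T)$ with probability at least $3/4$.

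On this event, consider a strategy whose support contains no cover. Some target has exposure at least $1/T$, so $v(x)\ge1/(10T^2)$ and $\ell(x)\ge1/(100T^3)$.

If a cover exists, then $\ell^*=0$. For $\varepsilon=1/(400T^3)$, Markov's inequality shows that the output has loss below $1/(100T^3)$ with probability at least $3/4$. Its support therefore contains a cover with probability at least $1/2$. This proves (ii).

**Query upper bound.** If $T\le m$, query all sets. Otherwise let $J$ consist of the $m$ targets with largest $a_t$, and query its $2^m$ subsets.

Suppose a strategy on the feasible subsets of $J$ has $U_s\le a_{(m+1)}$ for all $s\in J$. Then each of the top $m+1$ targets is a best response once it is deleted from every set in the support. Choosing the cheapest gives expected loss at most $1/(m+2)$.

If there is no such strategy, closure under subsets shows that no target outside $J$ is attackable. Then (4) gives an SSE.

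**Construction of the query lower bounds.** We use the standard hidden-set argument for independence oracles [11]. Let $\mathcal P_H\supseteq\mathcal P_0$ be a random structure that contains each fixed set outside $\mathcal P_0$ with probability at most $p$. Fix the values and the coins of an algorithm making at most $Q$ queries. With probability at least $1-pQ$, its runs on $\mathcal P_H$ and $\mathcal P_0$ agree, and its output is then supported on $\mathcal P_0$. For some $H$, its expected regret is therefore at least
$$(1-pQ)\,\mathbb E[\ell^*(\mathcal P_0)]-\max_H\mathbb E[\ell^*(\mathcal P_H)].\tag{5}$$

**Analysis in the semi-random model.** For large even $n$, take groups of targets $G_1,G_2,G_3$ of sizes $n$, $r=\lceil\sqrt n\rceil$ and $n^2$. Set $a_t=1$ on $G_1\cup G_2$, and $a_t=\theta:=1-1/(r+2)$ on $G_3$.

Let $\mathcal P_0$ consist of all singletons and all subsets of $G_1$ of size less than $n/2$. To form $\mathcal P_H$, add a uniformly random half $H$ of $G_1$ and its complement $G_1\setminus H$. Then $p=2/\binom n{n/2}\le2(n+1)2^{-n}$.

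In $\mathcal P_H$, mix uniformly over the two halves and the singletons of $G_2$. Every target has $U_t=\theta$, so $\mathbb E[\ell^*(\mathcal P_H)]\le n^{-2}$.

For $\mathcal P_0$, give weight $2/(n-2)$ to each target in $G_1$ and weight $1$ to each target in $G_2$. Every feasible set has weight at most $1$, while the total weight exceeds $r+2$. Under any strategy, some target in $G_1\cup G_2$ is thus covered with probability less than $1/(r+2)$. Hence $v(x)>\theta$, no target in $G_3$ is attackable, and $\mathbb E[\ell^*(\mathcal P_0)]\ge\theta/(n+r+1)$.

If $Q\le2^n/n^2$, then (5) is at least $(1-O(n^{-1/2}))/n$. This exceeds $\varepsilon$ for a suitable even $n=1/\varepsilon-O(1/\sqrt\varepsilon)$.

**Analysis in the fully random model.** Let $s=\lfloor1/(500\varepsilon)\rfloor$ and $T=500s$. Let $\mathcal P_0$ consist of all sets of size at most $s$. To form $\mathcal P_H$, choose $H\subseteq[T]$ uniformly and add all subsets of $H$ and of its complement. We may take $p=2^{-s}$.

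In $\mathcal P_H$, every $t$ with $a_t\ge1/2$ is attackable: mix the two parts equally, with $t$ deleted. By Lemma 1 and (2), $\mathbb E[\ell^*(\mathcal P_H)]\le2/T$.

With probability $1-o(1)$, at least $20s$ targets have $a_t\ge0.95$, and at most $T/8$ have $a_t\ge0.9$. Any strategy on $\mathcal P_0$ covers one of the former with probability at most $1/20$, so $v(x)>0.9$. Lemma 1 gives $\mathbb E[\ell^*(\mathcal P_0)]\ge7/T$ for large $T$. If $Q\le2^{s-1}$, then (5) is at least $1.5/T>\varepsilon$. ∎

### A.3 Proof of Theorem 3

**Upper bound.** At most one target belongs to every member of $\mathcal P$. It always has $U_t=0$, so we ignore it, leaving $T'\ge T-1$ targets.

Write $s\preceq t$ if every member containing $s$ contains $t$. By separation this is a partial order, and $s\preceq t$ implies $q_s\ge q_t$. Call $t$ *undominated* if no $s\preceq t$ has $a_s>a_t$. For any $t$, the most valuable $s\preceq t$ is undominated and satisfies $U_s\ge U_t$. To show that a target is a best response, it therefore suffices to compare it with the undominated targets.

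Let $t$ be the $j$-th most valuable undominated target. For each of the $j-1$ more valuable ones, some member of $\mathcal P$ contains that target and omits $t$. Mix these members uniformly, or, if $j=1$, play any member omitting $t$. Then $q_t=1$, and $t$ is a best response provided
$$(j-1)(1-a_t)\le1.\tag{6}$$

Number the targets so that $s\preceq t$ implies $s\le t$. Call $t$ a *record* if $a_t>a_s$ for all $s<t$. Records are undominated, and their indicators are independent with means $1/t$ [13].

Let $r=\lceil\ln^2T\rceil$ and $z=1-\max_{t\le r}a_t$, and let $Y$ count the records after position $r$. These all have value at least $1-z$. By (6), at least $\min\{Y,1/z\}$ targets are attackable. Lemma 1 and (2) give
$$\mathbb E[\ell^*]\le\mathbb E\frac1{Y+1}+\mathbb E[z]\le\Big(\sum_{t=r+1}^{T'}\frac1t\Big)^{-1}+\frac1{r+1}=\frac{1+o(1)}{\ln T}.$$

**Construction of the extremal map.** Now let $r=\lceil\sqrt{\ln T}\rceil$. Attach $r+1$ paths of length $2T$ to a base. Place targets $1,\dots,r$ at the ends of the first $r$ paths. Place the others on the last path, at distinct distances greater than $T$, with higher numbers nearer the base.

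A closed patrol of length at most $4T$ reaches targets on only one path. The nonempty schedules are thus $\{1\},\dots,\{r\}$ and $\{t,\dots,T\}$ for $t>r$. This structure is separating.

**Analysis of the map.** Let $j=\lceil\sqrt r\rceil$, and let $b$ be the $j$-th largest of $a_1,\dots,a_r$. One of the corresponding $j$ targets is covered with probability at most $1/j$. Hence $v(x)\ge(1-1/j)b>0$ for large $T$.

On the last path, exposure is nonincreasing in $t$. Only records of the sequence $a_{r+1},\dots,a_T$ are therefore attackable there. Their number is independent of $b$ and has mean at most $1+\ln T$. Lemma 1 and Jensen's inequality give
$$\mathbb E[\ell^*]\ge\frac{(1-1/j)\big(1-j/(r+1)\big)}{r+\ln T+2}=\frac{1-o(1)}{\ln T}.\qquad\blacksquare$$

### A.4 Proof of Theorem 4

**Upper bounds.** Defender utility is nonincreasing in the exposure of the attacked target, so Lemma 2 still applies. In case (b), the regret is zero. In case (a), its expectation is at most
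$$\bar c-\mathbb E\Big[\max_{t\le m+1}u_d^u(t)\Big],$$
which tends to $g$. With the algorithm of Appendix A.2, this also proves (ii) for $g=0$.

**Construction for the support bound.** We use a subset construction of the kind in [19]. Fix $m$, a small $\delta>0$, and $k>m/\delta$. Create a block of targets for each $m$-subset $A\subseteq[k]$. There is one resource, and schedule $i\in[k]$ covers the blocks with $i\notin A$.

Make the blocks so large that, with probability at least $1-\delta$, each contains a target of value at least $1-\delta/m$. Regret is nonnegative, so it suffices to work on this event.

**Analysis of the support bound.** A strategy with support at most $m$ leaves some block fully exposed. The attacked target then has exposure at least $1-\delta$, so the defender earns at most $\bar u+\delta g$.

For any $A$, consider the strategy that is uniform on $[k]$ with probability $1-\delta$ and uniform on $A$ with probability $\delta$. Block $A'$ has exposure
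$$(1-\delta)\frac mk+\delta\frac{|A\cap A'|}m.$$
The exposure of block $A$ is at most $2\delta$ and exceeds every other by at least $\delta/m$. Its most valuable target $t$ is thus a best response, and gives the defender $u_d^c(t)-O(\delta)$. The expected maximum of $u_d^c(t)$ over the $\binom km$ choices of $A$ tends to $\bar c$ as $k\to\infty$. Letting $\delta\to0$ proves (i).

**Hardness.** Feige [12, proof of Theorem 5.3] shows that, for every $\delta>0$, it is NP-hard to distinguish two kinds of set systems on $n$ elements. In the first, $R$ sets cover everything. In the second, no $R$ sets cover more than $(1-1/e+\delta)n$ elements.

Choose $\delta$ with $\varepsilon<g(1/e-2\delta)$. Replace each element by a block of $n$ targets, use $R$ identical resources, and sample the payoffs. With probability $1-o(1)$, every block has a target with $a_t\ge1-\delta$, and some target has $u_d^c(t)=\bar c$. Reject if this fails.

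In the first case, full coverage makes every target a best response, so the optimum is $\bar c$. In the second, every strategy leaves some block with exposure at least $1/e-\delta$. The attacked target then has exposure at least $1/e-2\delta$, and the defender earns at most $\bar c-g(1/e-2\delta)$.

Accept if the algorithm's output earns more than this. The second case is never accepted. By Markov's inequality, the first is accepted with probability bounded away from zero. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

### A.5 Proof of Theorem 5

Set $z=R/L<1$. The value of a schedule is its largest $a_t$. Let $Y(y)$ count the schedules of value at least $1-y$. This is a sum of independent Bernoulli variables, whose means $1-(1-y)^{|S_i|}$ lie between $\frac12\min\{1,y|S_i|\}$ and $\min\{1,y|S_i|\}$. In particular, $L/2\le\mathbb E[Y(z)]\le L$.

**Upper bound.** Let $j\le\min\{Y(z),L+1\}$. Cover a uniformly random $\min\{R,j-1\}$ of the $j-1$ most valuable schedules. Each is covered with probability at least $z$, so the top target of the $j$-th schedule is a best response. Lemma 1 and (2) give $\mathbb E[\ell^*]\le2/L+1/L$.

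**Lower bound.** When $v(x)>0$, only the top target of a schedule can be attacked.

Suppose first that $z\le1/64$, so $L\ge64$. Chebyshev's inequality gives $\Pr[Y(z)<L/4]\le16/L\le1/4$. Since $\mathbb E[Y(5z)]\le5L$, Markov's inequality gives $\Pr[Y(5z)>20L]\le1/4$.

Outside these events, every strategy covers some schedule of value at least $1-z$ with probability at most $4z$. Thus $v(x)\ge1-5z$, and at most $20L$ targets are attackable. Lemma 1 gives $\mathbb E[\ell^*]=\Omega(1/L)$.

If $z>1/64$, then $L\ge kz>k/64$. By Markov's inequality, with probability at least $1/2$, at least $3k/4$ schedules have value at least $1/8$. One of them is covered with probability at most $2/3$, so $v(x)\ge1/24$. Hence $\mathbb E[\ell^*]\ge1/(48(k+1))=\Omega(1/L)$.

**Dependence on $\alpha$.** Let $s=\min_i|S_i|$. If $zs\ge1$, then $L=k$. Otherwise $L\ge kzs$. At most $L$ schedules have $z|S_i|\ge1$, and the others contain at most $L/z$ targets in total. Therefore
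$$T\le L\alpha s+\frac Lz\le\frac{\alpha L^3}{kR}+\frac{L^2}R.$$
One of the last two terms is at least $T/2$, which gives the stated bound. ∎

### A.6 Proof of Theorem 6

We begin with a version of Few's strip construction [14].

**Lemma 3.** *For $1\le j\le n$, any set of at most $j^2$ targets can be covered by $j$ patrols of length at most $16n$. The patrols can also avoid any one prescribed target outside the set.*

*Proof.* Split the grid into $j$ horizontal strips of height at most $\lceil n/j\rceil$. Traverse their first rows in alternating directions, making a vertical excursion to each required target. The total length is at most $jn+n+2jn\le4jn$.

Cut this walk into $j$ pieces of length at most $4n$, and join both ends of each piece to the base. Each patrol has length at most $8n$. Finally, replace every two-step passage through the prescribed target by a detour of at most four steps. ∎

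**Upper bound on the loss.** Let $m\le n^{2/3}$. Suppose $t$ is among the $m^2$ most valuable targets and $a_t\ge1-1/m$. Mix uniformly over $m$ patrols that avoid $t$ and cover all more valuable targets. Then $t$ is a best response.

The number of targets with $a_t\ge1-1/m$ is binomial with mean $T/m$. Lemma 1 and (2) give
$$\mathbb E[\ell_m^*]\le m^{-2}+m/T=O(m^{-2}).$$
Monotonicity handles larger $m$.

**Lower bound on the loss.** For an integer $1\le h\le n/2$, let $b=\lfloor n/(2h)\rfloor\ge n/(4h)$. Place $h^2$ boxes of side $b$ in the grid, avoiding the base and at pairwise distance greater than $b$.

Independently, each box contains a target of value at least $1-b^{-2}$ with probability at least $1-1/e$. By Hoeffding's inequality, at least half the boxes do, with probability at least $1-e^{-h^2/30}$. On this event, mark one such target in each of these boxes.

A patrol meets at most $Cn/b+1\le5Ch$ marked targets. Any strategy therefore covers some marked target with probability at most $10C/h$, and
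$$v(x)\ge1-\frac{16h^2}{n^2}-\frac{10C}h.\tag{7}$$
If the support is smaller than $h/(10C)$, some marked target is never covered, and the last term can be dropped.

For $m\le n^{2/3}$, take $h=\lceil11Cm\rceil$, which is $o(n)$. With probability at least $3/4$, at most $64h^2$ targets have value at least $1-16h^2/n^2$. Lemma 1 gives $\mathbb E[\ell_m^*]=\Omega(m^{-2})$.

Next take $h=\lceil n^{2/3}\rceil$. By (7) and Chebyshev's inequality, there is a constant $c=c(C)$ such that, with probability $1-o(1)$,
$$v(x)\ge1-cn^{-2/3}\quad\text{for all }x,\tag{8}$$
and at most $2cn^{4/3}$ targets are attackable. Lemma 1 gives $\mathbb E[\ell^*]=\Omega(n^{-4/3})$, completing (i). On the same event, Lemma 2 gives an SSE with support $O(n^{4/3})$.

**Many targets tie at equilibrium.** Assume (8). Let $x^*$ be any SSE, with attacked target $t$. Put $B=\mathrm{BR}(x^*)$ and $j=\lceil\sqrt{|B|}\rceil$. We claim that $v(x^*)\le1-1/j$.

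Suppose not. By Lemma 3, let $y$ be uniform on $j$ patrols that cover $B\setminus\{t\}$ and avoid $t$. Let $y'$ be uniform on $j$ patrols that cover $B$. Both have $U_s\le1-1/j$ on $B\setminus\{t\}$, while
$$U_t(y)=a_t\ge v(x^*)>1-1/j\ge U_t(y').$$
Some mixture $y''$ of $y$ and $y'$ therefore satisfies $U_t(y'')=1-1/j\ge U_s(y'')$ for all $s\in B$.

Targets outside $B$ have strict slack at $x^*$. Moving slightly from $x^*$ toward $y''$ thus keeps $t$ a best response and strictly lowers its exposure. Since $d_t>0$, this contradicts optimality. The claim and (8) give $j\ge n^{2/3}/c$, so $|B|=\Omega(n^{4/3})$.

**Ties force a large support.** Almost surely, for every nonempty $B\subseteq[T]$, the vector $(1/a_s)_{s\in B}$ avoids each of the finitely many proper subspaces of $\mathbb R^B$ spanned by $0/1$ vectors. At the SSE,
$$(q_s(x^*))_{s\in B}=v(x^*)\,(1/a_s)_{s\in B},\qquad v(x^*)>0.$$
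The left side is a combination of $|\operatorname{supp}(x^*)|$ vectors with entries in $\{0,1\}$. These vectors must therefore span $\mathbb R^B$, so $|\operatorname{supp}(x^*)|\ge|B|=\Omega(T^{2/3})$. ∎
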